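\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled]{algorithm2e}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\breg}{\mathrm{Breg}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Lm}{L_\infty^-}

\title{An Additive Price for Unknown Scale\\ in Adversarial Multi Armed Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the adversarial Multi Armed Bandit (MAB) problem with $n$ arms when the losses $l_1,\dots,l_T\in\mathbb{R}^n$ have unknown sign and size. Write $L_1=\sum_t\|l_t\|_1$, $L_2=\sum_t\|l_t\|_2^2$ and $L_\infty=\max_t\|l_t\|_\infty$. Putta and Agrawal gave the regret bound $\tO(\sqrt{nL_2}+L_\infty\sqrt{nL_1})$. Its later refinements keep both the factor $\sqrt n$ and the product of $L_\infty$ with a quantity that grows over time. We remove both. For each $\alpha\in(0,1)$, we give an any-time algorithm with regret
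$$\cO\big(\sqrt{L_2\log n}+L_1^\alpha/\alpha+(nL_\infty)^{1/\alpha}\big).$$
The first term was previously available for signed losses only when their range is known. In the last term, neither the exponent nor the factor $n$ can be improved. The algorithm is Follow The Regularized Leader (FTRL) with a barrier that is steeper than the log-barrier. We also show that our family of barriers is complete. Whenever some player guarantees a monotone bound in terms of $n,T,L_1,L_2,L_\infty$, one of our barriers attains it up to a factor $\cO(\log T)$. The factor drops to $\cO(\sqrt{\log n})$ for bounds that grow at most linearly in $(L_1,L_2)$.
\end{abstract}

\section{Introduction}

In the adversarial Multi Armed Bandit (MAB) problem, a player faces $n\ge2$ arms for $T$ rounds. An oblivious adversary fixes loss vectors $l_1,\dots,l_T\in\mathbb{R}^n$ in advance. In round $t$ the player draws an arm $i_t$ from a distribution $p_t$ of its choice and learns only $l_t(i_t)$. Its performance is measured by the expected regret:
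$$R_T=\E\left[\sum_{t=1}^T l_t(i_t)\right]-\min_{i\in[n]}\sum_{t=1}^T l_t(i).$$
If the losses are known to lie in $[-1,1]$, the minimax regret is $\Theta(\sqrt{nT})$ for $T\ge n$ \citep{auer,ab09}. Under the same assumption, \citet{bcl} obtain $\cO(\sqrt{L_2\log n}+n\log T)$, where $L_2=\sum_t\|l_t\|_2^2$. This is much smaller when few arms have a large loss in any one round.

In the \emph{scale-free} problem no range is given to the player. Let $L_1=\sum_t\|l_t\|_1$ and $L_\infty=\max_t\|l_t\|_\infty$. The main theorem of \citet{pa} gives the bounds $\tO(\sqrt{nL_2}+L_\infty\sqrt{nT})$ and $\tO(\sqrt{nL_2}+L_\infty\sqrt{nL_1})$. These were sharpened by \citet{cz23,cz24}, but a factor of $\sqrt n$ still separates the scale-free bounds from the known-range bound on sparse losses. We ask which bounds in terms of these norms can be achieved without knowing the range.

\subsection{Our Contributions}

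We give an algorithm whose only parameter is a function, the \emph{exploration profile}, and prove one regret bound that covers all profiles (Theorem~\ref{thm:main}). A polynomially decaying profile gives, without knowledge of $T$ or of any norm,
$$R_T=\cO\big(\sqrt{L_2\log n}+L_1^\alpha/\alpha+(nL_\infty)^{1/\alpha}\big)$$
for a chosen $\alpha\in(0,1)$. The unknown scale is paid for once, through a term that does not grow with time.

Table~\ref{tab} compares our bounds with earlier ones. It uses the finer quantities
$$V_1=\sum_t\|l_t\|_\infty,\qquad V_2=\sum_t\|l_t\|_\infty^2,\qquad \Lm=\max_{t,i}\,(-l_t(i))_+,\qquad W=\min\{L_2\log n,\ nV_2\}.$$
Note that $V_1\le L_1$, $V_2\le L_2$ and $\Lm\le L_\infty$.

\begin{table}[ht]
\centering
\begin{tabular}{ll}
\toprule
\multicolumn{2}{l}{\emph{Bounds that involve $T$}}\\
\citet{pa} & $\tO(\sqrt{nL_2}+L_\infty\sqrt{nT})$\\
\citet{cz23} & $\tO(\sqrt{nV_2}+\Lm\sqrt{nT}+n^2L_\infty)$\\
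\citet{cz24} & $\cO(L_\infty\sqrt{nT})$\\
This paper (a) & $\cO(\sqrt{nV_2}+\Lm\sqrt{nT})$\\
\midrule
\multicolumn{2}{l}{\emph{Data-dependent bounds}}\\
\citet{pa} & $\tO(1+\sqrt{nL_2}+(1+L_\infty)\sqrt{nL_1}+nL_\infty(1+L_\infty))$\\
\citet{cz23} & $\tO(\sqrt{nV_2}+(1+L_\infty)\sqrt{nV_1}+n^2L_\infty)$\\
This paper (b) & $\cO(\sqrt W+\sqrt{nV_1}+n\Lm(1+\Lm))$\\
This paper (c) & $\cO(\sqrt W+V_1^\alpha/\alpha+(n\Lm)^{1/\alpha})$\\
This paper (d) & $\cO(\sqrt W+n\log^2(2+V_1)+n\Lm+\exp(\Lm))$\\
\bottomrule
\end{tabular}
\caption{Scale-free bounds for signed losses. The upper part assumes $T\ge n$, and (a) is tuned with $T$. The second bound of \citet{pa} is shown with the additional terms that appear in its proof.}
\label{tab}
\end{table}

Up to a constant, bound (b) is never worse than either earlier data-dependent bound. Indeed, every player has $R_T\le2V_1$, so the term $n(\Lm)^2$ can be replaced by $\min\{n(\Lm)^2,V_1\}\le\Lm\sqrt{nV_1}$.

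Bound (c) improves the dependence on $n$. Suppose each $l_t$ has at most $s$ non-zero entries and $\|l_t\|_\infty=L_\infty\ge1$. All earlier bounds in the table are then of order at least $L_\infty\sqrt{nT}$. With $\alpha=1/2$, ours is $\cO(L_\infty\sqrt{sT\log n}+n^2L_\infty^2)$.

Our second result is a converse (Theorem~\ref{thm:complete}). From any monotone bound in $n,T,L_1,L_2,L_\infty$ that some player guarantees, we construct a profile that attains it up to a logarithmic factor. The proof also shows that the exponent $1/\alpha$ and the factor $n$ in (c) are optimal. It further shows that the bound of \citet{bcl} has no scale-free version, even after multiplication by an arbitrary function of $L_\infty$ (Corollary~\ref{cor:impossible}).

\subsection{Related Work}

\textbf{Scale-Free Regret.} With full information, AdaHedge \citep{adahedge} and AdaFTRL \citep{op} adapt to the scale by setting the learning rate from past mixability gaps. \citet{hs} and \citet{pa} carried this rule over to bandits, and we use it too. Bounds of order $L_\infty\sqrt{nT}$ up to logarithms appear in \citet{hs}, \citet{gg} and \citet{banker}, and \citet{cz24} removed the logarithms. The closest data-dependent result is that of \citet{cz23}, who combine the log-barrier with clipping and added exploration. Our algorithm uses neither clipping nor a separate exploration step.

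\medskip\noindent\textbf{Data-dependent Regret.} \citet{bcl} introduced the idea of exploring through a log-barrier added to the negative entropy. The weight of their barrier is set from the known range. We build on this idea and let the effective weight grow as the probability of an arm shrinks. \citet{tih} and \citet{nikm} adapt to unknown sparsity, again with a known range. The other part of our regularizer is a sum of the negative entropy and the Tsallis entropy, a combination that \citet{zs} used for delayed feedback.

\medskip\noindent\textbf{Limits of Adaptation.} For stochastic bandits with unknown range, \citet{hs} prove a trade-off between distribution-free and distribution-dependent regret by hiding large rewards on a rarely played arm. Our lower bounds use the same device. \citet{ashutosh} show that statistically robust stochastic bandit algorithms must give up logarithmic regret, but can come arbitrarily close to it. Bound (d) and Corollary~\ref{cor:impossible}(2) are adversarial analogues. The 2024 workshop version of \citet{cz23} reports a trade-off between adaptivity and minimax optimality, which is also the theme of Corollary~\ref{cor:impossible}(4).

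\subsection{Organization}

Section~\ref{sec:alg} contains the algorithm and the two main theorems. Section~\ref{sec:prelim} lists the properties of the regularizer. Section~\ref{sec:local} proves a local-norm lower-bound for the FTRL objective, and Section~\ref{sec:ftrl} gives the full-information regret inequality. We prove Theorem~\ref{thm:main} in Section~\ref{sec:upper} and Theorem~\ref{thm:complete} in Section~\ref{sec:lower}.

\subsection{Notation}

We write $\Delta_n$ for the probability simplex, $\one^i$ for the $i$-th standard basis vector, and $a_+=\max(a,0)$. Logarithms are natural and $\cO$ hides only absolute constants. We use the conventions $\infty\cdot0=0$ and $\inf\emptyset=\infty$. A negative loss is also called a gain.

Let $i_\star$ be a best arm, and let $d_i=\sum_t(l_t(i)-l_t(i_\star))$ be the gap of arm $i$. Two entries of $l_t$ differ by at most $\min\{\|l_t\|_1,2\|l_t\|_\infty\}$. So for every player and every arm,
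\begin{equation}\label{eq:trivial}
R_T\le\min\{L_1,2V_1\}\qquad\text{and}\qquad d_i\le\min\{L_1,2V_1\}.
\end{equation}

\section{Algorithm}\label{sec:alg}

A scale-free player has to keep sampling arms that look bad, because any of them may start producing gains of a size not seen before. We specify how much it samples them by a function.

\begin{definition}[Profile]
A profile is a non-increasing function $r:(0,\infty)\to[0,1/n]$ such that $v\,r(v)$ is non-decreasing. Its exploration cost $h$, price $A$ and barrier $b$ are the functions on $[0,\infty)$ given by
$$h(d)=\int_0^d r(v)\,dv,\qquad A(m)=\inf\{v>0: v\,r(v)\ge m\},\qquad b(y)=2\int_0^\infty(r(v)-y)_+\,dv.$$
The functions $A$ and $b$ may take the value $\infty$.
\end{definition}

Informally, the barrier gives probability at least about $r(v)$ to an arm whose estimated loss lags behind by $v$. A gain of size $m$ on that arm moves its estimate by at most about $m/r(v)$. Once $v$ exceeds $A(m)$, this move is smaller than the lag, and the probability of the arm changes only by a constant factor. Hence the only estimates that can destabilize the algorithm have size at most $A(m)$, however long the game lasts.

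\medskip\noindent\textbf{Sampling and Estimation Schemes.} We sample directly from the FTRL iterate $p_t$ and use the importance weighted estimator of \citet{auer}.

\medskip\noindent\textbf{Full-information strategy.} We run FTRL with the regularizer $\beta_tF+B$, where
$$F(q)=\sum_{i=1}^n\big[f(q(i))-f(1/n)\big],\qquad f(x)=\frac{x\log x}{\log n}-2\sqrt{\frac xn},\qquad B(q)=\sum_{i=1}^n b(q(i)),$$
and $f(0)=0$. The weight $\beta_t$ is the sum of the past mixability gaps. The barrier $B$ does not change over time. Near zero, $b$ is a log-barrier if $r(v)$ decays like $1/v$. It grows like $y^{-\alpha/(1-\alpha)}$ if $r(v)$ decays like $v^{\alpha-1}$.

\begin{algorithm}[ht]
\caption{Scale-Free MAB with an exploration profile}
\label{alg}
\DontPrintSemicolon
Input: a profile $r$, for example\;
\quad(Option 1) Non-adaptive: $r(v)=1/\sqrt{nT}$, where $T\ge n$\;
\quad(Option 2) Adaptive, polynomial: $r(v)=\frac1n\min\{1,\lambda v^{\alpha-1}\}$, where $\alpha\in(0,1)$, $\lambda>0$\;
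\quad(Option 3) Adaptive, logarithmic: $r(v)=\min\{1/n,\ \log(1+v)/v\}$\;
Initialize $\beta_0=0$, $\Theta_0=B$ and $p_1=(1/n,\dots,1/n)$\;
\For{$t=1$ to $T$}{
Draw $i_t\sim p_t$, observe $l_t(i_t)$ and set $\displaystyle\tilde l_t=\frac{l_t(i_t)}{p_t(i_t)}\one^{i_t}$\;
Mixability gap: $\displaystyle M_t=\sup_{q\in\Delta_n}\big[\tilde l_t^\top(p_t-q)-\Theta_{t-1}(q)+\Theta_{t-1}(p_t)\big]$\;
Set $\beta_t=\beta_{t-1}+M_t$ and $\displaystyle\Theta_t(q)=\sum_{s=1}^t\tilde l_s^\top q+\beta_tF(q)+B(q)$\;
Set $p_{t+1}=\arg\min_{q\in\Delta_n}\Theta_t(q)$ if $\beta_t>0$, and $p_{t+1}=p_1$ otherwise\;
}
\end{algorithm}

Let $E(m)$ be the sum of $|l_t(i)|$ over all pairs $(t,i)$ with $l_t(i)<-m$. In particular, $E(\Lm)=0$.

\begin{theorem}\label{thm:main}
For every profile, all $l_1,\dots,l_T\in\mathbb{R}^n$ and every $m\ge0$, Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:main}
R_T\le10\sqrt W+2\sum_{i=1}^n h(d_i)+20A(m)+4E(m),
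\end{equation}
where $W=\min\{L_2\log n,\ nV_2\}$. In particular:
\begin{enumerate}
\item With Option 1, $R_T\le14\sqrt{nV_2}+20\Lm\sqrt{nT}$.
\item With Option 2,
$$R_T\le10\sqrt W+\frac{4\lambda}{\alpha}V_1^\alpha+20\max\big\{n\Lm,\ (n\Lm/\lambda)^{1/\alpha}\big\}.$$
If $\lambda=1$, then $R_T=\cO\big(\sqrt W+V_1^\alpha/\alpha+(n\Lm)^{1/\alpha}\big)$.
\item With Option 3, $R_T=\cO\big(\sqrt W+n\log^2(2+V_1)+n\Lm+\exp(\Lm)\big)$.
\end{enumerate}
\end{theorem}

Bound (b) of Table~\ref{tab} is Option 2 with $\alpha=1/2$ and $\lambda=\sqrt n$. The algorithm does not know $m$, so \eqref{eq:main} can be optimized in hindsight. In particular, a few exceptionally large gains can be charged to $E(m)$ instead of $A(m)$.

To state the converse we formalize what a regret bound is.

\begin{definition}[Valid bound]
Fix $n$ and $T$. A function $U:(0,\infty)^3\to[0,\infty]$, non-decreasing in each argument, is a valid bound if some player has $R_T\le U(L_1,L_2,L_\infty)$ on every non-zero loss sequence of length $T$. Both $U$ and the player may depend on $n$ and $T$. We call $U$ subhomogeneous if $U(sD,sQ,m)\le s\,U(D,Q,m)$ for all $s\ge1$ and $D,Q,m>0$.
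\end{definition}

Subhomogeneity holds for any sum of terms $g(L_\infty)L_1^aL_2^c$ with $g\geq0$, $a,c\ge0$ and $a+c\le1$.

\begin{theorem}\label{thm:complete}
Let $T\ge n$ and let $U$ be a valid bound. There is a profile, determined by $U$ alone, with which Algorithm~\ref{alg} satisfies on every non-zero loss sequence of length $T$:
\begin{enumerate}
\item $R_T\le\cO(\log T)\cdot U(L_1,L_2,L_\infty)$.
\item $R_T\le10\sqrt W+1152\,U(L_1,L_2,L_\infty)\le\cO(\sqrt{\log n})\cdot U(L_1,L_2,L_\infty)$, if $U$ is subhomogeneous.
\end{enumerate}
\end{theorem}

In part 1, $U$ may be the exact worst-case regret of an arbitrary player over all sequences whose norms are at most the given values. We leave open whether the logarithmic factors in Theorem~\ref{thm:complete} can be removed.

\section{Preliminaries}\label{sec:prelim}

The Bregman divergence of $f$ is $\breg_f(y\|x)=f(y)-f(x)-f'(x)(y-x)$. We have
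$$f'(x)=\frac{1+\log x}{\log n}-\frac1{\sqrt{nx}},\qquad f''(x)=\frac1{x\log n}+\frac1{2\sqrt n\,x^{3/2}}.$$
So $f''$ is positive and decreasing, and
\begin{equation}\label{eq:f}
f'(2x)-f'(x)\ge\frac1{4\sqrt{nx}},\qquad \frac1{f''(2x)}\le\min\big\{2x\log n,\ 4\sqrt{2n}\,x^{3/2}\big\}.
\end{equation}
Since $f$ is convex, $f\le0$ on $[0,1]$ and $nf(1/n)=-3$, we also have $0\le F\le3$ on $\Delta_n$.

Given a profile $r$ and $y\ge0$, let $\xi(y)\in[0,\infty]$ be the length of the set $\{v>0:r(v)>y\}$. This set is either empty or an interval with left endpoint $0$. The next two lemmas are proved in Appendices~\ref{app:profile} and~\ref{app:iterates}.

\begin{lemma}\label{lem:profile}
Every profile has the following properties.
\begin{enumerate}
\item[(a)] $h$ is concave and non-decreasing, $h(0)=0$, and $d\,r(d)\le h(d)\le d/n$ for $d>0$. Also $A(m)\ge nm$.
\item[(b)] $b$ is convex and lower semicontinuous, vanishes on $[1/n,\infty)$, and satisfies $b(y)=2\int_y^\infty\xi(s)\,ds$.
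\item[(c)] For each $d\ge0$ there is $y\in[0,1/n]$ with $yd+b(y)\le2h(d)$.
\item[(d)] $\xi$ is non-increasing and right-continuous, and $\xi(2y)\le\xi(y)/2$.
\item[(e)] If $x>0$, $w>\xi(x)$ and $xw\le m$, then $w\le A(m)$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:iterates}
For every $t\ge0$, the point $p_{t+1}$ is well defined, minimizes $\Theta_t$ over $\Delta_n$ with a finite value, and has positive coordinates.
\end{lemma}

Thus $\tilde l_t$ is an unbiased estimate of $l_t$ given the past. From now on we write
$$x_t=p_t(i_t),\qquad z_t=\tilde l_t(i_t)=l_t(i_t)/x_t.$$
Taking $q=p_t$ in the definition of $M_t$, and then using the optimality of $p_t$, we get
\begin{equation}\label{eq:crude}
0\le M_t\le|z_t|.
\end{equation}

\section{A local-norm lower-bound for the FTRL objective}\label{sec:local}

The barrier need not be differentiable, so we bound the growth of the objective directly. The next lemma shows that the barrier charges at least $\xi(x)$ per unit for raising a coordinate from $x$ beyond $2x$.

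\begin{lemma}\label{lem:local}
Let $p$ minimize $\Theta(q)=\theta^\top q+\beta F(q)+B(q)$ over $\Delta_n$, where $\theta\in\mathbb{R}^n$ and $\beta\ge0$. Fix $i$ with $x=p(i)>0$. For every $q\in\Delta_n$, with $y=q(i)$,
$$\Theta(q)-\Theta(p)\ge\beta\,\breg_f(y\|x)+\xi(x)\,(y-2x)_+.$$
\end{lemma}

\begin{proof}
The value $\Theta(p)$ is finite because $\Theta$ is finite at the uniform distribution. We may assume that $\Theta(q)$ is finite. Put $g=\beta f+b$, and for $\tau\in(0,1)$ put $y_\tau=x+\tau(y-x)$. The objective is $g(q(i))$ plus a convex function of $q$. Therefore
$$0\le\Theta(p+\tau(q-p))-\Theta(p)\le g(y_\tau)-g(x)+\tau\big[\Theta(q)-\Theta(p)-g(y)+g(x)\big].$$
Dividing by $\tau$ gives
$$\Theta(q)-\Theta(p)\ge\beta\left[f(y)-f(x)-\frac{f(y_\tau)-f(x)}\tau\right]+\left[b(y)-b(x)-\frac{b(y_\tau)-b(x)}\tau\right].$$
As $\tau\downarrow0$, the first bracket tends to $\breg_f(y\|x)$. The second is non-negative by convexity, which settles the case $y\le2x$.

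Let $y>2x$. By Lemma~\ref{lem:profile}(b), the second bracket equals $\frac2\tau\int_x^{y_\tau}\xi-2\int_x^y\xi$. Both integrals are finite since $b(x)<\infty$. By right-continuity, the first term tends to $2(y-x)\xi(x)$, so $\xi(x)$ must be finite. By Lemma~\ref{lem:profile}(d), the limit of the bracket is
$$2\int_x^y\big(\xi(x)-\xi(s)\big)\,ds\ge2(y-2x)\big(\xi(x)-\xi(2x)\big)\ge\xi(x)(y-2x).\qedhere$$
\end{proof}

We call round $t$ \emph{stable} if
\begin{equation}\label{eq:stable}
-z_t\le\frac{\beta_{t-1}}{4\sqrt{nx_t}}+\xi(x_t).
\end{equation}
Every round with $l_t(i_t)\ge0$ is stable.

\begin{corollary}\label{cor:stable}
In a stable round, $M_t\le x_t|z_t|$ and $2\beta_{t-1}M_t\le z_t^2/f''(2x_t)$.
\end{corollary}

\begin{proof}
Write $x,z,\beta$ for $x_t,z_t,\beta_{t-1}$. By Lemma~\ref{lem:local}, $M_t\le\sup_{y\ge0}\varphi(y)$, where
$$\varphi(y)=z(x-y)-\beta\,\breg_f(y\|x)-\xi(x)(y-2x)_+.$$
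If $\xi(x)=\infty$, then $\varphi(y)=-\infty$ for $y>2x$. Otherwise, for $y>2x$, \eqref{eq:f} and \eqref{eq:stable} give
$$\varphi'(y)=-z-\beta\big(f'(y)-f'(x)\big)-\xi(x)\le0.$$
In both cases the supremum may be taken over $y\in[0,2x]$. On this interval $|x-y|\le x$, so $\varphi(y)\le x|z|$. Since $f''$ is decreasing, we also have there
$$\varphi(y)\le z(x-y)-\frac\beta2f''(2x)(x-y)^2.$$
For $\beta>0$, maximizing this quadratic proves the second claim. For $\beta=0$ that claim is trivial.
\end{proof}

\section{Full-Information FTRL with a fixed barrier}\label{sec:ftrl}

The following inequality is the AdaFTRL argument of \citet{op}, with the barrier kept outside the learning rate.

\begin{lemma}\label{lem:ftrl}
For every realization of the arms and every $q\in\Delta_n$,
$$\sum_{t=1}^T\tilde l_t^\top(p_t-q)\le B(q)+4\beta_T.$$
\end{lemma}

\begin{proof}
Since $F\ge0$ and $\beta_t\ge\beta_{t-1}$, the definition of $M_t$ gives
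$$\Theta_t(p_{t+1})\ge\Theta_{t-1}(p_{t+1})+\tilde l_t^\top p_{t+1}\ge\Theta_{t-1}(p_t)+\tilde l_t^\top p_t-M_t.$$
Sum over $t$, and use $\Theta_0(p_1)=0$ and $F\le3$:
$$\sum_{t=1}^T\tilde l_t^\top p_t-\beta_T\le\Theta_T(p_{T+1})\le\Theta_T(q)\le\sum_{t=1}^T\tilde l_t^\top q+3\beta_T+B(q).\qedhere$$
\end{proof}

\section{Scale-free bandit regret bounds}\label{sec:upper}

We now prove Theorem~\ref{thm:main}, starting with \eqref{eq:main}. For $i\ne i_\star$, let $q(i)\in[0,1/n]$ be the number given by Lemma~\ref{lem:profile}(c) for $d=d_i$. Put the remaining mass on $i_\star$. Then $q(i_\star)\ge1/n$, so $b(q(i_\star))=0$. The point $q$ is deterministic, so unbiasedness and Lemma~\ref{lem:ftrl} give
\begin{equation}\label{eq:decomp}
R_T=\sum_{i=1}^nq(i)d_i+\E\left[\sum_{t=1}^T\tilde l_t^\top(p_t-q)\right]\le2\sum_{i=1}^nh(d_i)+4\,\E[\beta_T].
\end{equation}

Let $\mathcal T_1$ be the set of stable rounds. In every other round the observed loss is negative. Let $\mathcal T_2$ contain the unstable rounds with $l_t(i_t)\ge-m$, and $\mathcal T_3$ those with $l_t(i_t)<-m$. Then
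$$\beta_T=\underbrace{\sum_{t\in\mathcal T_1}M_t}_{X_1}+\underbrace{\sum_{t\in\mathcal T_2}M_t}_{X_2}+\underbrace{\sum_{t\in\mathcal T_3}M_t}_{X_3}.$$

For $X_1$, we expand the square as in \citet{adahedge} and apply Corollary~\ref{cor:stable}:
$$X_1^2\le\sum_{t\in\mathcal T_1}\big(M_t^2+2\beta_{t-1}M_t\big)\le\sum_{t=1}^T\left(x_t^2z_t^2+\frac{z_t^2}{f''(2x_t)}\right).$$
Let $\E_t$ denote expectation given the rounds before $t$. We have
$$\E_t[x_t^2z_t^2]\le\|l_t\|_\infty^2,\qquad \E_t[x_tz_t^2]=\|l_t\|_2^2,\qquad \E_t[x_t^{3/2}z_t^2]=\sum_{i=1}^n\sqrt{p_t(i)}\,l_t(i)^2\le\sqrt n\,\|l_t\|_\infty^2.$$
Combining these with \eqref{eq:f},
$$\E[X_1^2]\le V_2+\min\big\{2L_2\log n,\ 4\sqrt2\,nV_2\big\}\le\tfrac{25}4W.$$
The last step uses $V_2\le2L_2\log n$ and $V_2\le nV_2/2$, both of which hold for $n\geq2$. By Jensen's inequality, $\E[X_1]\le\frac52\sqrt W$.

For $X_2$, suppose that $\mathcal T_2$ is non-empty and let $t$ be its last round. As \eqref{eq:stable} fails, we have both $|z_t|>\xi(x_t)$ and $\beta_{t-1}<4|z_t|\sqrt{nx_t}$. Since $x_t|z_t|\le m$, Lemma~\ref{lem:profile}(e) gives $|z_t|\le A(m)$. Using $nm\le A(m)$,
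$$\beta_{t-1}\le4\sqrt{n\cdot x_t|z_t|\cdot|z_t|}\le4\sqrt{nm\,A(m)}\le4A(m).$$
Every term of $X_2$ is counted in $\beta_t$. So \eqref{eq:crude} gives $X_2\le\beta_{t-1}+|z_t|\le5A(m)$.

For $X_3$, \eqref{eq:crude} gives
$$\E[X_3]\le\E\left[\sum_{t=1}^T\ \sum_{i:\,l_t(i)<-m}p_t(i)\frac{|l_t(i)|}{p_t(i)}\right]=E(m).$$

Substituting the three bounds in \eqref{eq:decomp} proves \eqref{eq:main}. For the three options we take $m=\Lm$, so that $E(m)=0$, and we use $d_i\le2V_1$.

\subsection{Non-Adaptive Exploration}

Option 1 has $h(d)=d/\sqrt{nT}$ and $A(m)=m\sqrt{nT}$. Since $V_1\le\sqrt{TV_2}$, we get $2\sum_ih(d_i)\le4\sqrt{nV_2}$. Together with $W\le nV_2$, this proves part 1.

This is the only option that uses $T$. If $T\geq n$ is unknown, we can restart on epochs of lengths $n,2n,4n,\dots$ and add the bounds of the epochs. This gives both $\cO(L_\infty\sqrt{nT})$ and, by Cauchy--Schwarz, $\cO(\sqrt{nV_2\log T}+\Lm\sqrt{nT})$.

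\subsection{Adaptive Exploration}

For Option 2, $v\,r(v)=\frac1n\min\{v,\lambda v^\alpha\}$. Hence $r$ is a profile, and
$$h(d)\le\frac{\lambda d^\alpha}{\alpha n},\qquad A(m)=\max\big\{nm,\ (nm/\lambda)^{1/\alpha}\big\}.$$
This proves the first bound of part 2. Now let $\lambda=1$. If $V_1\ge1$, then $n\Lm\le1+(n\Lm)^{1/\alpha}\le V_1^\alpha+(n\Lm)^{1/\alpha}$. If $V_1<1$, then \eqref{eq:trivial} gives $R_T\le2V_1\le2V_1^\alpha$. The second bound follows in both cases.

For Option 3, $v\,r(v)=\min\{v/n,\log(1+v)\}$ and $\log(1+v)/v$ is decreasing. Hence $r$ is a profile, with $A(m)=\max\{nm,e^m-1\}$. The inequality $\log(1+v)\le v$ is equivalent to $\frac{\log(1+v)}v\le\frac{1+\log(1+v)}{1+v}$. Integrating the latter gives
$$h(d)\le\log(1+d)+\tfrac12\log^2(1+d).$$
This proves part 3 and completes the proof of Theorem~\ref{thm:main}.\qed

\section{Scale-free bandit lower-bounds}\label{sec:lower}

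Fix $T\ge n$, a valid bound $U$ and a player that guarantees it. Call a pair $(D,m)$ of positive numbers \emph{safe} if
$$U(D,mD,m)\le D/16.$$
We always have $L_2\le L_\infty L_1$. So if $(D,m)$ is safe, the player has regret at most $D/16$ on every sequence with $L_1\le D$ and $L_\infty\le m$. Define
\begin{equation}\label{eq:rU}
r(v)=\sup\left\{\frac m{\max(D,v)}:\ (D,m)\text{ is safe}\right\},
\end{equation}
with $r=0$ if no pair is safe. We will show that $r$ is a profile and that the player is forced to pay its exploration cost.

\begin{lemma}\label{lem:needle}
If $0<D\le nm$, then $U(D,mD,m)\ge D/4$. Consequently, safe pairs have $D>nm$, and $r$ is a profile.
\end{lemma}

\begin{proof}
Draw an arm $j$ uniformly. Set $l_t=-(D/n)\one^j$ for $t\le n$ and $l_t=0$ afterwards. This sequence has $L_1=D$ and $L_\infty\le m$. Until it first draws $j$, the player acts as it does on the zero sequence. So it misses $j$ in all of the first $t$ rounds with probability at least $1-t/n$. Averaged over $j$, its regret is at least
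$$\frac Dn\sum_{t=1}^n\Big(1-\frac tn\Big)=\frac{D(n-1)}{2n}\ge\frac D4.$$
It follows that $v\mapsto m/\max(D,v)$ is a profile for each safe pair. A supremum of profiles is a profile.
\end{proof}

\subsection{The cost of exploration}

Fix $S>0$, and set
$$\mu=S/T,\qquad u=U(S,\mu S,\mu),\qquad \epsilon=\mu/32.$$
Since $n\mu\le S$, Lemma~\ref{lem:needle} with $D=n\mu$ and $m=\mu$ gives
\begin{equation}\label{eq:umu}
u\ge n\mu/4.
\end{equation}
The \emph{base sequence} has $l_t=-\epsilon\one^1$ in every round. On it, the player's regret is $\epsilon\sum_t\Pr(i_t\ne1)$, and this is at most $u$. For an integer $1\le N\le T/2$, let
$$\rho(N)=\epsilon\sum_{t=N+1}^{2N}\Pr(i_t\ne1)$$
be the part of that regret incurred in rounds $N+1,\dots,2N$.

\begin{lemma}\label{lem:window}
If $(D,m)$ is safe and $N\mu\le D\le Nm$, then $\displaystyle\rho(N)\ge\frac{n-1}{64}\cdot N\mu\cdot\frac mD$.
\end{lemma}

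\begin{proof}
Let $k=\lfloor D/(2m)\rfloor$. Since $D>2m$, we have $k\ge1$ and $D/4\le km\le D/2$. The hypothesis also gives $k\le N/2$ and $m\ge\mu$.

Take an arm $j\ne1$ and a block $I$ of $k$ consecutive rounds in $\{N+1,\dots,2N\}$. Modify the base sequence by setting $l_t(j)=-m$ for $t\in I$, and setting all loss vectors after $I$ to zero. In the new sequence, arm $1$ gains at most $2N\epsilon\le D/16$ in total and arm $j$ gains $km$. So $L_1\le D$ and $L_\infty\le m$, and the player's regret is at most $D/16$.

Let $P$ be the probability that $j$ is drawn at least once during $I$. It is the same for the two sequences, because through the end of $I$ their feedback agrees until such a draw occurs. On the new sequence the player's expected gain is at most $D/16+kmP$. Comparing with arm $j$,
$$km(1-P)-D/16\le D/16.$$
As $km\ge D/4$, we conclude that $P\ge1/2$.

The rounds $N+1,\dots,2N$ contain $\lfloor N/k\rfloor\ge N/(2k)\ge Nm/D$ disjoint blocks. So on the base sequence, each of the $n-1$ arms $j\ne1$ is drawn at least $Nm/(2D)$ times in expectation during these rounds. Each draw costs $\epsilon=\mu/32$.
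\end{proof}

\begin{lemma}\label{lem:cost}
For every $S>0$, the profile \eqref{eq:rU} satisfies
$$(n-1)\,h(S)\le C\cdot U(S,\ S^2/T,\ S/T),$$
where $C=260\log T$ in general and $C=192$ if $U$ is subhomogeneous.
\end{lemma}

\begin{proof}
The right side is $Cu$, and we may assume that $u<\infty$.

\emph{General case.} Take a safe pair $(D,m)$. Let $D'=\min(D,S)$ and
$$y=\frac{D'm}{D}=\frac{Sm}{\max(D,S)}.$$
If $y\le4\mu$, then $(n-1)y\le16u$ by \eqref{eq:umu}. Otherwise $D'\ge y>4\mu$, and $N=\lfloor D'/(2\mu)\rfloor$ satisfies $D'/(4\mu)\le N\le T/2$. Moreover $N\mu\le D$ and $Nm/D\ge y/(4\mu)>1$. Lemma~\ref{lem:window} then gives $u\ge\rho(N)\ge(n-1)y/256$.

Taking the supremum over safe pairs, we get $(n-1)S\,r(S)\le256u$. Since $v\,r(v)$ is non-decreasing, $(n-1)r(v)\le256u/v$ for all $v\le S$. Also $(n-1)h(\mu)\le\mu\le2u$ by \eqref{eq:umu}. Therefore
$$(n-1)h(S)\le2u+\int_\mu^S\frac{256u}v\,dv=2u+256u\log T\le260u\log T.$$

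\emph{Subhomogeneous case.} Let $D_1=16u$. If $S\le4D_1$, then $(n-1)h(S)\le S\le64u$. So assume that $S>4D_1$. Then $(D_1,\mu)$ is safe, by the monotonicity of $U$.

By subhomogeneity, a safe pair stays safe when its first entry is increased. Hence $r(v)$ is the supremum of $m/D$ over safe pairs with $D\ge v$. For $v\ge D_1$, the pair $(v,\mu)$ is one of these, so we may further require $m/D\ge\mu/v$. For $v=N\mu$, these two requirements are the hypotheses of Lemma~\ref{lem:window}. Thus, for every integer $N$ with $D_1/\mu\le N\le T/2$,
$$\rho(N)\ge\frac{n-1}{64}\,N\mu\,r(N\mu)\ge\frac{n-1}{64}\big(h(2N\mu)-h(N\mu)\big).$$

Let $N_0=\lceil D_1/\mu\rceil$. By \eqref{eq:umu}, $D_1\ge\mu$, so $N_0\mu\le2D_1<S/2$. Sum the last display over $N=N_0,2N_0,4N_0,\dots$ for as long as $N\le T/2$. The corresponding sets of rounds are disjoint, and the last $N$ has $2N\mu>S/2$. Hence
$$u\ge\frac{n-1}{64}\big(h(S/2)-h(2D_1)\big).$$
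It follows that $(n-1)h(S/2)\le64u+2D_1=96u$. Concavity gives $h(S)\le2h(S/2)$, which finishes the proof.
\end{proof}

\subsection{Matching an arbitrary valid bound}

\begin{proof}[Proof of Theorem~\ref{thm:complete}]
Run Algorithm~\ref{alg} with the profile \eqref{eq:rU} on a non-zero sequence. Let $U_\star=U(L_1,L_2,L_\infty)$. It is positive by Lemma~\ref{lem:needle} applied with small $D$, and we may assume that it is finite. We bound the terms of \eqref{eq:main} in turn.

\emph{Exploration cost.} Let $S=\|\sum_tl_t\|_\infty$, so that $d_i\le2S$. If $S=0$, this cost is zero. Otherwise $S\le L_1$, $S^2/T\le L_2$ and $S/T\le L_\infty$. Since $d_{i_\star}=0$, concavity and Lemma~\ref{lem:cost} give
$$2\sum_ih(d_i)\le4(n-1)h(S)\le4CU_\star.$$

\emph{Price.} Let $D=16U_\star$. If $D\ge L_1$, then $R_T\le16U_\star$ by \eqref{eq:trivial}. Otherwise let $m=\min\{L_\infty,L_2/D\}$. Then $U(D,mD,m)\le U_\star=D/16$, so $(D,m)$ is safe. Thus $D\,r(D)\ge m$, and so $A(m)\le D$. If $m=L_\infty$ then $E(m)=0$, and otherwise $E(m)\le L_2/m=D$. Hence $20A(m)+4E(m)\le384U_\star$. In all cases,
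$$R_T\le10\sqrt W+(4C+384)\,U_\star.$$

\emph{Second-order term.} Since $W\le L_2\log n$ and $n\le T$, it remains to show that $U_\star\ge\sqrt{L_2}/29$.

If $\sqrt{L_2}\le nL_\infty$, apply Lemma~\ref{lem:needle} with $D=\sqrt{L_2}$ and $m=L_\infty$. As $L_\infty\le\sqrt{L_2}\le L_1$, this gives $U_\star\ge\sqrt{L_2}/4$.

Otherwise, $k=\lfloor L_2/(nL_\infty^2)\rfloor$ lies between $n$ and $T$. By \citet[Theorem 5.1]{auer}, every player has regret at least $\frac1{20}\min\{\sqrt{nk},k\}$ on some sequence of $k$ gain vectors in $[0,1]^n$. Apply this in units of $L_\infty$, and pad the sequence with zeros to length $T$. The three norms of the resulting sequence are at most $nkL_\infty\le L_2/L_\infty\le L_1$, $nkL_\infty^2\le L_2$ and $L_\infty$, respectively. Therefore
$$U_\star\ge\frac{L_\infty\sqrt{nk}}{20}\ge\frac{\sqrt{L_2/2}}{20}\ge\frac{\sqrt{L_2}}{29}.\qedhere$$
\end{proof}

\subsection{Bounds that cannot be achieved}

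\begin{corollary}\label{cor:impossible}
Fix $n\ge2$. The constants and the function $g$ below may depend on $n$ but not on $T$.
\begin{enumerate}
\item Let $\alpha\in(0,1)$ and $K,\lambda,\nu,\kappa>0$. Suppose $K(1+\sqrt{L_2})+\lambda L_1^\alpha+(\nu L_\infty)^\kappa$ is valid for every $T\ge n$. Then $\kappa\ge1/\alpha$. If $\kappa=1/\alpha$, then $\lambda\nu\ge(n-1)/6144$.
\item There is no finite non-decreasing $g$ for which $g(L_\infty)(\sqrt{L_2}+\log T)$ is valid for every $T\ge n$.
\item Suppose a single subhomogeneous $U$ is valid for every $T\ge n$, and $U(cD,c^2Q,cm)=c\,U(D,Q,m)$ for all $c>0$. Then there is $c_0>0$ with $U(D,mD,m)\ge c_0D$ for all $D,m>0$.
\item If $U$ is subhomogeneous, valid for some $T\ge n$, and everywhere at most $KL_\infty\sqrt{nT}$, then $U(T,T,1)\ge\sqrt{nT}/(6144K)$.
\end{enumerate}
\end{corollary}

Part 1 matches Option 2, where the exponent is $1/\alpha$ and the product of the two coefficients is of order $n$ for fixed $\alpha$. Part 3 shows that a non-trivial bound without $T$ cannot be homogeneous in the losses, which explains the mixed powers in Table~\ref{tab}. Part 4 shows that no player has the guarantees of both Option 1 and Option 2 (with $\lambda=1$ and $\alpha=1/2$) up to absolute constants.

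\begin{proof}
All four bounds are subhomogeneous, so Lemma~\ref{lem:cost} applies with $C=192$.

(1) Let $m=\min\{(D/32)^{1/\kappa}/\nu,\ D/(64K)^2\}$. Then $(\nu m)^\kappa\le D/32$ and $K\sqrt{mD}\le D/64$. For large $D$ we also have $K+\lambda D^\alpha\le D/64$, so $(D,m)$ is safe and $h(D)\ge D\,r(D)\ge m$. Lemma~\ref{lem:cost} with $S=D$ and $T\ge D^2$ gives
$$(n-1)m\le192\,(2K+\lambda D^\alpha+\nu^\kappa).$$
Letting $D\to\infty$ yields $1/\kappa\le\alpha$. In the case of equality, it yields $(n-1)32^{-\alpha}/\nu\le192\lambda$.

(2) Fix $m>0$. For large $T$ the pair $(T^{1/4},m)$ is safe, so $r(v)\ge m/v$ for $v\ge T^{1/4}$. Lemma~\ref{lem:cost} with $S=\sqrt T$ gives $(n-1)\frac m4\log T\le192\,g(1)(1+\log T)$. Letting $T\to\infty$ gives $m\le768\,g(1)$. This is a contradiction, since $m$ was arbitrary.

(3) If no pair is safe, take $c_0=1/16$. Otherwise, every positive multiple of a safe pair is safe, so $r$ is a constant $r_0>0$. Lemma~\ref{lem:cost} with $S=D$ and $T\ge\max\{n,D/m\}$ gives $U(D,mD,m)\ge(n-1)r_0D/192$.

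(4) Every pair with $m/D=1/(16K\sqrt{nT})$ is safe, so $r\ge1/(16K\sqrt{nT})$ everywhere. Apply Lemma~\ref{lem:cost} with $S=T$ and use $n-1\ge n/2$.
\end{proof}

\appendix

\section{Basic results on profiles}\label{app:profile}

\begin{proof}[Proof of Lemma~\ref{lem:profile}]
(a) These facts hold because $r$ is non-increasing with values in $[0,1/n]$. In particular, $v\,r(v)\ge m$ implies $v\ge nm$.

(b) Each function $y\mapsto(r(v)-y)_+$ is non-negative, convex, continuous and zero for $y\ge1/n$. So $b$ is convex and vanishes on $[1/n,\infty)$, and it is lower semicontinuous by Fatou's lemma. By Tonelli's theorem, $b(y)/2$ and $\int_y^\infty\xi$ both equal the area of $\{(v,s):v>0,\ y<s<r(v)\}$.

(c) For $d=0$, take $y=1/n$. For $d>0$, take $y=r(d)$. Since $r$ is non-increasing, $b(y)=2\int_0^d(r(v)-y)\,dv=2h(d)-2yd$.

(d) As $y'\downarrow y$, the sets $\{r>y'\}$ increase to $\{r>y\}$. This gives monotonicity and right-continuity. If $r(v)>2y$, then $r(2v)\ge r(v)/2>y$, because $v\,r(v)$ is non-decreasing. So $\{r>y\}$ contains the set $\{r>2y\}$ dilated by a factor of $2$, and $\xi(y)\ge2\xi(2y)$.

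(e) Let $\xi(x)<v<w$. Then $r(v)\le x$, so $v\,r(v)\le vx<m$. Since $v\,r(v)$ is non-decreasing, $A(m)\ge v$. Now let $v\uparrow w$.
\end{proof}

\section{The iterates are well defined}\label{app:iterates}

\begin{proof}[Proof of Lemma~\ref{lem:iterates}]
We use induction on $t$. For $t=0$, we have $B\ge0$ and $B(p_1)=0$. Let $t\ge1$. By the induction hypothesis, $\tilde l_t$ is well defined and $0\le M_t\le|z_t|<\infty$.

Suppose that $\beta_t=0$. Then $\beta_{t-1}=M_t=0$, so $p_t=p_1$ and $\Theta_t(q)=\Theta_{t-1}(q)+\tilde l_t^\top q$. The equality $M_t=0$ says that $\Theta_t(q)\ge\Theta_t(p_t)$ for all $q\in\Delta_n$. Hence $p_{t+1}=p_1$ is a minimizer.

Suppose that $\beta_t>0$. The function $\Theta_t$ is lower semicontinuous on the compact set $\Delta_n$, finite at $p_1$, and strictly convex where it is finite. So it has a unique minimizer $p$. Assume that some coordinate of $p$ is zero, and move from $p$ to $(1-\tau)p+\tau p_1$ for small $\tau>0$. The term $B$ does not increase, since it is convex and minimized at $p_1$. The linear term and the values of $f$ at the positive coordinates change by at most a constant times $\tau$. At each zero coordinate, $f$ decreases by at least $2\sqrt\tau/n$. So $\Theta_t$ decreases for small $\tau$, which is a contradiction.
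\end{proof}

\end{document}
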